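# Template Learning in Morphology Neural Networks: A Short Convergence Proof with a Corrected Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Hummer gave a rule by which a morphology neural network learns a variant grayscale dilation from $P$ training pairs generated by an unknown template. Their main theorem, reached through nineteen lemmas, asserts that every pair is recalled after $3P-2$ iterations. We replace their argument by one short lemma. We also show that the theorem as printed is false for every $P\ge 2$, by exactly one iteration. For $P\ge2$ and under the original hypotheses, we prove that the sharp bound is $3P-1$. The same proof gives $3P-2$ when the last training pair cannot drive a weight below the threshold of the rule. It also gives $3P-2$ without that condition if one test in the rule is modified.

## 1. Introduction

Morphology neural nets come from image algebra [8], in which an image $\mathbf a$ and a template $\mathbf w$ are combined by the additive maximum

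$$(\mathbf a\ \boxed{\vee}\ \mathbf w)_j=\bigvee_i\,(a_i+w_{ji}). \tag{1.1}$$

Extending work of Davidson and Sun [5], Davidson and Hummer [4, Example 6] train such a net by cycling through $P$ pairs $(\mathbf a^k,\mathbf d^k)$, where $\mathbf d^k=\mathbf a^k\ \boxed{\vee}\ \mathbf t$ for an unknown template $\mathbf t$. Weights that fall below a threshold $T$ are discarded. Their main result [4, Theorem 4] states that the weights after $3P-2$ iterations satisfy

$$\mathbf a^k\ \boxed{\vee}\ \mathbf w(3P-2)=\mathbf d^k,\qquad k=0,\dots,P-1. \tag{1.2}$$

Statement (1.2) cannot be proved as it stands, because it has counterexamples for every $P\ge2$. We prove the following for $P\ge2$, with the rule and hypotheses of [4]:

- Equation (1.2) holds for every $k\ne P-2$.
- All pairs are recalled from iteration $3P-1$ onward.
- All pairs are recalled from iteration $3P-2$ onward if the last pair satisfies a threshold condition, (H) below. This covers every run in which no weight is discarded.

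Both bounds are sharp. For $P=1$, (1.2) is true as printed. A small change in the rule makes it true for all $P$.

The closest earlier work is [4] itself; we know of no other proof of its theorem and no earlier correction. The use of the differences $d_j^k-a_i^k$ as upper bounds on the weights is standard in minimax algebra [3]. It appears in [4, Lemma 1 and Theorem 1] and underlies morphological associative memories [7]. Recent work on training, such as [1], [2] and [6], concerns other algorithms.

From [4] we take three ideas: the simplified form of the rule (Figure 9 there), the fact that an output can be too small at most once (Lemma 9), and the comparison of successive presentations of one pair (the informal discussion after Theorem 4). Everything we use is proved here. The simplification comes from following a single weight with a single invariant, and from bounding the present output below by a *later* output.

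Section 2 describes the rule, and Section 3 proves convergence. Section 4 contains the counterexample and shows that the bounds are sharp.

## 2. The learning rule and its basic properties

We begin with the setting of [4]. Each output node $j$ is connected to a finite nonempty set $\mathcal N(j)$ of input nodes. Outside $\mathcal N(j)$, the template values $t_{ji}$ and all weights $w_{ji}$ equal $-\infty$. A real number $T$ is given, with $t_{ji}\ge T$ whenever $t_{ji}\neq-\infty$. The images $\mathbf a^k$ are real-valued, $\mathbf d^k=\mathbf a^k\ \boxed{\vee}\ \mathbf t$, and the pairs are indexed modulo $P$. The initial weights $w_{ji}(0)$, $i\in\mathcal N(j)$, are arbitrary real numbers that are at least $T$.

Output nodes are trained independently, so we fix $j$, omit it from the notation, and let $i$ range over $\mathcal N(j)$. *Step* $k$, for $k=0,1,2,\dots$, computes $c^k=\bigvee_i(a_i^k+w_i(k))$ and updates each weight by the first applicable line of Figure 1.

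| Rule | Condition | $w_i(k+1)$ |
|---|---|---|
| 1 | $w_i(k)<T$ | $-\infty$ |
| 2 | $(a_i^k+w_i(k)-d^k)(c^k-d^k)>0$ | $d^k-a_i^k$ |
| 3 | otherwise | $w_i(k)$ |

**Figure 1.** The learning rule of [4, Figure 8].

If some $d^k$ is infinite, then all the $d^k$ have that value. So do all the weights after step 0, and recall is trivial. We therefore assume that the $d^k$ are finite, and put

$$b_i^k=d^k-a_i^k .$$

The error of a weight vector $v$ on pair $k$ is

$$\bigvee_i(a_i^k+v_i)-d^k=\bigvee_i(v_i-b_i^k), \tag{2.1}$$

and $v$ *recalls* pair $k$ if this is zero. Since $t$ recalls every pair,

$$t_i\le b_i^k\ \text{ for all } i,k,\quad\text{and for each $k$ equality holds for some } i. \tag{2.2}$$

Call step $k$ a *reset* if $c^k<d^k$, that is, if $w_i(k)<b_i^k$ for all $i$. At a reset, both factors in rule 2 are negative. At any other step, (2.1) shows that their product is positive exactly when $w_i(k)>b_i^k$. Hence

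$$w_i(k+1)=\begin{cases}-\infty&\text{if } w_i(k)<T,\\ b_i^k&\text{if } w_i(k)\ge T\text{ and step $k$ is a reset},\\ w_i(k)\wedge b_i^k&\text{otherwise.}\end{cases} \tag{2.3}$$

Call a number $h$ a *floor for $i$* if $T\le h\le b_i^m$ for all $m$. Two properties can be read directly from (2.3), with vectors compared coordinatewise.

**(A)** Always $w(k+1)\le b^k$. Unless step $k$ is a reset, also $w(k+1)\le w(k)$.

**(B)** If $h$ is a floor for $i$ and $w_i(k)\ge h$, then $w_i(n)\ge h$ for all $n\ge k$.

## 3. The convergence theorem

The number of iterations needed depends on the following condition on the last training pair:

$$d^{P-1}-a_i^{P-1}\ge T\quad\text{for all } i\in\mathcal N(j). \tag{H}$$

Let $K=2P-2$ if (H) holds, and $K=2P-1$ otherwise.

**Lemma 1.** *If $P\ge2$, then no step $r>K$ is a reset.*

**Proof.** We must find an $i$ with $w_i(r)\ge b_i^r$.

*Case 1: some step $q<r$ is a reset.* By (2.2), choose $i$ with $t_i=b_i^r$. This value is finite, so $t_i\ge T$, and both $T$ and $t_i$ are floors for $i$. By (B), $w_i(q)\ge T$, so $w_i(q+1)=b_i^q\ge t_i$. By (B) again, $w_i(r)\ge t_i=b_i^r$.

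*Case 2: no step before $r$ is a reset.* Put $k=r-P\ge P-1$, and choose $i$ with $w_i(k)\ge b_i^k$. Since $b_i^k=b_i^r$, it suffices by (B) to show that $b_i^k$ is a floor for $i$.

By (A), $b_i^k\le w_i(k)\le b_i^m$ for all $m<k$. Steps $0,\dots,k$ present every pair, so $b_i^k\le b_i^m$ for all $m$.

It remains to check that $b_i^k\ge T$. If $k=P-1$, then $r>K$ forces $K=2P-2$, and (H) applies. If $k\ge P$, then the finiteness of $w_i(k)$ shows that rule 1 was not applied to it at step $k-1$. So, by (A) and $P\ge2$,

$$T\le w_i(k-1)\le w_i(k-P+1)\le b_i^{k-P}=b_i^k. \qquad\square$$

**Theorem 1.** *Let $P\ge2$. In the setting of Section 2, the following hold at each output node.*

*i. For every $n\ge3P-1$, $w(n)$ recalls all $P$ pairs.*

*ii. If (H) holds, the same is true for every $n\ge 3P-2$.*

*iii. In all cases, $w(3P-2)$ recalls every pair except possibly pair $P-2$.*

**Proof.** Let $K\le m<n$, and choose $r\ge n$ with $r\equiv m \pmod P$. By Lemma 1 and (A),

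$$w(r)\le w(n)\le w(m+1)\le b^m.$$

Step $r$ is not a reset, so

$$d^m\le c^r=\bigvee_i\big(a_i^m+w_i(r)\big)\le\bigvee_i\big(a_i^m+w_i(n)\big)\le\bigvee_i\big(a_i^m+b_i^m\big)=d^m.$$

Thus $w(n)$ recalls pairs $K,\dots,n-1$. These are all the pairs when $n\ge K+P$, which proves i and ii. For iii, the indices $2P-1,\dots,3P-3$ cover every residue modulo $P$ except $P-2$. □

Condition (H) holds if rule 1 is never applied inside $\mathcal N(j)$, since then $T\le w_i(P)\le b_i^{P-1}$. By (2.2), it holds if $t$ is finite on all of $\mathcal N(j)$. For any given data it can also be arranged by lowering $T$, which preserves the hypotheses of Section 2.

When $P=1$, the vector $w(1)$ is $b^0$ if step 0 is a reset, and $w(0)\wedge b^0$ if not. In both cases $w(1)\le b^0$ with equality in some coordinate, so (1.2) follows from (2.1).

The bound $3P-2$ can also be restored in general, by having the reset test ignore those inputs that the current pair shows to lie outside the support of $t$.

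**Theorem 2.** *In the setting of Section 2, modify the rule as follows: declare step $k$ a reset when no $i$ satisfies $w_i(k)\ge b_i^k\ge T$, and update by (2.3). Then for all $P\ge1$ and $n\ge3P-2$, $w(n)$ recalls all $P$ pairs.*

**Proof.** Properties (A) and (B) depend only on (2.3). Repeat the proof of Lemma 1 with $K=2P-2$. In Case 2, the new definition lets us choose $i$ with $b_i^k\ge T$, so the last paragraph, which alone uses (H) and $P\ge2$, is not needed. Both cases give $w_i(r)\ge b_i^r\ge T$, so no step $r>K$ is a reset. A step that is not a reset still has $c^r\ge d^r$, and the proof of Theorem 1 applies unchanged. □

## 4. Examples

Both examples use the original rule at one output node with four inputs, and the template

$$t=(2,-\infty,-\infty,-\infty).$$

Four copies of this node give an example whose input and output domains agree.

**Example 1. A Counterexample to the Bound $3P-2$.** Let $P=2$, $T=0$, $\mathbf a^0=(1,2,2,2)$ and $\mathbf a^1=(1,0,0,4)$. Then $d^0=d^1=3$. Figure 2 shows the run from $w(0)=(1,1,1,1)$.

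| $k$ | $w(k)$ | $b^k$ | $c^k$ | Effect of step $k$ |
|---|---|---|---|---|
| 0 | $(1,1,1,1)$ | $(2,1,1,1)$ | 3 | none |
| 1 | $(1,1,1,1)$ | $(2,3,3,-1)$ | 5 | $w_4$ lowered |
| 2 | $(1,1,1,-1)$ | $(2,1,1,1)$ | 3 | $w_4$ discarded |
| 3 | $(1,1,1,-\infty)$ | $(2,3,3,-1)$ | 2 | reset |
| 4 | $(2,3,3,-\infty)$ | $(2,1,1,1)$ | **5** | $w_2,w_3$ lowered |
| 5 | $(2,1,1,-\infty)$ | $(2,3,3,-1)$ | 3 | none |

**Figure 2.** A run that needs $3P-1=5$ iterations.

On input $\mathbf a^0$, the weights $w(3P-2)=w(4)$ return 5 instead of 3, contrary to (1.2). No weight in this run equals $T$, so it does not matter whether the inequality in rule 1 is strict. Giving rule 2 priority over rule 1 would make $w_4(4)=-1$, and the output would still be 5.

The example locates the gap in [4]. Lemma 15 there asserts that if $c^k\ge d^k$ for $k\le2P-2$, then $c^m=d^m$ for $P\le m\le 2P-1$. Its proof excludes $c^m>d^m$ but does not exclude $c^{2P-1}<d^{2P-1}$, which is what happens in Figure 2.

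**Example 2. Sharpness of Both Bounds for Every $P\ge2$.** Take either

$$(s,T)=(P-1,\,0)\qquad\text{or}\qquad(s,T)=(P-2,\,-2).$$

With congruences taken modulo $P$, define

$$b_1^k=2,\qquad b_2^k=\begin{cases}3&k\equiv s\\1&\text{otherwise,}\end{cases}\qquad b_3^k=\begin{cases}1&k\equiv s-1\\3&\text{otherwise,}\end{cases}\qquad b_4^k=\begin{cases}-1&k\equiv P-1\\1&\text{otherwise.}\end{cases}$$

Set $a_i^k=3-b_i^k$, so that $t$ produces $d^k=3$. Condition (H) fails for the first choice of $(s,T)$ and holds for the second. Start from any $w(0)\in[1,2)^4$.

None of the steps $0,\dots,P-1$ is a reset, because $w_4(k)\ge1\ge b_4^k$ at these steps. Hence $w(P)=(w_1(0),1,1,-1)$. No step $k$ with $P\le k<P+s$ is a reset, because $w_2(k)=1=b_2^k$. These steps leave the first three weights unchanged.

At step $P+s$, those three weights lie strictly below $(b_1^s,b_2^s,b_3^s)=(2,3,3)$. For the first choice, the fourth weight was discarded at step $P$. For the second, it is $-1<1=b_4^s$. In both cases step $P+s$ is a reset, and it sets the third weight to 3.

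The next $P-2$ steps have $b_3^k=3$, so $w_3(2P+s-1)=3$. On pair $s-1$ (modulo $P$) we have $b_3=1$, and by (2.1) this pair is not recalled.

Thus $w(3P-2)$ fails on pair $P-2$ for the first choice, and $w(3P-3)$ fails for the second. All three parts of Theorem 1 are therefore sharp. The failures occur on a set of initial weights with nonempty interior, so random initialization does not rule them out.

**Some general remarks.** Informally, an output node needs one weight per pair that keeps the output from being too small. A reset supplies all of these at once, by lifting the weights to at least the template values. Without a reset, any weight that does this job from step $P-1$ onward is lowered no further than the least bound in the data, so it can be lost only to the threshold. From step $P$ onward that bound has already been tested against the threshold. Step $P-1$ is the one exception, and it accounts for the extra iteration.

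## 5. Conclusions

Convergence of the Davidson–Hummer rule follows from one lemma, which says that a reset cannot occur late. For $P\ge2$ pairs generated by a template as in Section 2, the exact worst-case number of iterations is $3P-1$. The published value $3P-2$ is correct and sharp under condition (H), and it suffices without (H) for the modified rule of Theorem 2.
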